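# On clustering diffusions observed at two points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many times each of $n$ independent diffusion paths must be evaluated in order to learn $k\ge2$ centers with excess distortion $O(1/\sqrt n)$ in $\mathbb L_2[0,1]$. Cadre and Paris obtained this rate with a common grid of $n$ points. We consider scalar, uniformly elliptic diffusions observed without noise. Their coefficients are bounded Borel functions of time and space, and their initial value has an exponential moment. Let $k$ be fixed, and let the bounds defining this class be large enough in terms of $k$. On a common deterministic grid of $d$ points, the minimax excess distortion is then of order $1/\sqrt n+1/d$. When the times may change from path to path, two evaluations per path give the optimal rate $1/\sqrt n$, with no logarithmic loss, while one evaluation does not even allow consistency.

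*Index Terms* — Clustering, $k$-means, Diffusion processes, Sampling design, Minimax lower bounds, Multilevel Monte Carlo.

## 1 Introduction

The $k$-means method summarizes a distribution by $k$ centers. For bounded data in a Hilbert space, centers learned from $n$ observations have excess distortion $O(1/\sqrt n)$ (Biau et al, 2008), and this order is optimal (Bartlett et al, 1998, Antos, 2005). Later work has weakened the moment assumptions and sharpened the dependence on $k$, see for instance Klochkov et al (2021) and Cao (2026). In these results every observation is known in full. A random curve, however, is only measured at finitely many times.

Cadre and Paris (2012) asked how many times are needed, and where to put them. They proved that, for a field on $[0,1]^s$ whose mean squared increments have Hölder exponent $h$, a common grid of $n^{s/h}$ points preserves the rate $1/\sqrt n$. For their main example, a scalar diffusion with bounded Borel coefficients, this means $n$ points per path. We determine how far this number can be lowered when the diffusion is uniformly elliptic and may start from a random point. For a large enough class of such diffusions, the answer is of order $\sqrt n$ on a common deterministic grid (Theorem 2.1). It is exactly two when the times may depend on the path (Theorems 3.1 and 3.2).

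The two-point marginals identify the law of a Markov process, so the content of the second statement is the rate. The distortion is a nonsmooth functional of the whole path, and the coefficients have no regularity in time or in space. Nevertheless, $2n$ real numbers do as well, up to a constant, as $n$ complete paths.

The closest work on clustering sparsely observed curves is that of Yamamoto and Terada (2024). They prove consistency under a condition that forces the number of points per curve to diverge. The contrast between common and individual designs was studied by Cai and Yuan (2011) for the mean function. Two observations per path are used by Mohammadi et al (2021), who estimate coefficients of the form $a(t)x^\alpha$ with smooth $a$ at nonparametric rates, and by Zhou and Müller (2023), who reconstruct Gaussian dynamics on a fixed grid. We know of no earlier $1/\sqrt n$ bound for $k$-means over such a class with a bounded number of points per path.

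Our scheme combines known devices. Fragments of curves were joined through a Markov model by Delaigle and Hall (2016), and artificial trajectories were built from observed transitions by Fonteneau et al (2010). We also use the multilevel method (Heinrich, 2001, Giles, 2008) and stratified sampling (Haber, 1966). The main new estimate is Lemma 4.7, which shows that the errors made at the junctions nearly cancel between consecutive levels.

Section 2 treats common grids and Section 3 presents the two-point scheme. The proofs are in Section 4 and in the Appendix.

## 2 Clustering on a common grid

### 2.1 Distortion and sampling schemes

Let $(\mathscr H,\|\cdot\|)$ be $\mathbb L_2[0,1]$, let $X$ be a process with law $\mu$, and fix $k\ge2$. For $\mathbf c=(c_1,\dots,c_k)\in\mathscr H^k$, set

$$W_k(\mathbf c,\mu)=\mathbb E\min_j\|X-c_j\|^2,\qquad W_k^\star(\mu)=\inf_{\mathbf c}W_k(\mathbf c,\mu),\qquad \mathcal E(\mathbf c,\mu)=W_k(\mathbf c,\mu)-W_k^\star(\mu).$$

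We write $q_{\mathbf c}(x)$ for a center nearest to $x$. Optimal centers exist, and each is the conditional mean of $X$ on its cell when that cell has positive mass (see Luschgy and Pagès, 2002). If $X'$ has law $\mu'$, the triangle inequality gives

$$\big|W_k(\mathbf c,\mu)^{1/2}-W_k(\mathbf c,\mu')^{1/2}\big|\le\big(\mathbb E\|X-X'\|^2\big)^{1/2}.\tag{2.1}$$

Let $X_1,\dots,X_n$ be independent copies of $X$. A *scheme of level $d$* evaluates each $X_i$ at no more than $d$ times and returns centers $\hat{\mathbf c}$. The times may be random and may depend on earlier observations. A *grid scheme* uses the same deterministic times for all paths.

### 2.2 Diffusions and Markov paths

For $K\ge2$, let $\mathcal D(K)$ be the set of laws of solutions to

$$\mathrm dX(t)=b(t,X(t))\,\mathrm dt+\sigma(t,X(t))\,\mathrm dB(t),\qquad t\in[0,1],$$

where $B$ is a Brownian motion, $b$ and $\sigma$ are Borel, and

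$$|b|\le K,\qquad 1/K\le\sigma\le K,\qquad \mathbb Ee^{|X(0)|/K}\le K.$$

In dimension one, the associated martingale problem is well posed and its solution is strong Markov (Stroock and Varadhan, 1979, Chapter 6 and Exercise 7.3.3). We define

$$\mathcal R_{n,d}(K)=\inf\ \sup_{\mu\in\mathcal D(K)}\mathbb E\,\mathcal E(\hat{\mathbf c},\mu),$$

where the infimum is over schemes of level $d$. Restricting it to grid schemes defines $\mathcal R^{\rm grid}_{n,d}(K)$.

Our upper bounds hold on a larger class. Let $\mathcal M(K,\gamma)$, $\gamma>0$, consist of the laws of càdlàg Markov processes on a Borel set $E\subset\mathbb R$, with transition function $P_{s,t}$, that have the following properties. First, $\mathbb Ee^{|X(0)|/K}\le K$. Second, for some $\rho\in\{0,1\}$, all $s<t$ and all $x,y\in E$,

$$\int e^{\lambda(z-x)}P_{s,t}(x,\mathrm dz)\le e^{K(|\lambda|+\lambda^2)(t-s)}\quad\text{whenever }\rho|\lambda|\le1,\tag{2.2}$$

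$$\|P_{s,t}(x,\cdot)-P_{s,t}(y,\cdot)\|_{\rm TV}\le\frac{K|x-y|}{\rho+\sqrt{t-s}},\tag{2.3}$$

where total variation takes values in $[0,1]$. Third,

$$W_{k-1}^\star(\mu)-W_k^\star(\mu)\ge\gamma.\tag{2.4}$$

The gap in (2.4) also enters the bounds of Cadre and Paris (2012). Throughout, $C_K$ denotes a constant depending only on $K$, and $C$ a constant depending only on $(k,K,\gamma)$.

**Examples:**

1. *Elliptic diffusions.* Condition (2.2) holds with $\rho=0$ and constant $K^2$, by the exponential martingale. We check the other conditions in the Appendix and obtain
$$\mathcal D(K)\subset\mathcal M\big(C_K,\ C_K^{-1}k^{-3}\big).\tag{2.5}$$

2. *Jump processes.* Take a process on $\mathbb Z$ whose rates $a_t(x,y)$ are measurable in $t$ and satisfy $\sum_{y\ne x}a_t(x,y)e^{|y-x|}\le K$. Then (2.2) holds with $\rho=1$, since $e^{\lambda z}-1\le|\lambda|e^{|z|}$ for $|\lambda|\le1$. Condition (2.3) is automatic, since distinct states are at distance at least one. Only the initial moment and (2.4) remain as assumptions.

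### 2.3 Result

**Theorem 2.1.** *For every $k\ge2$ there is $K_0(k)$ such that, for each $K\ge K_0(k)$, there is $C=C(k,K)$ with*

$$\frac1C\Big(\frac1{\sqrt n}+\frac1d\Big)\le\mathcal R^{\rm grid}_{n,d}(K)\le C\Big(\frac1{\sqrt n}+\frac1d\Big)\qquad\text{for all }n,d\ge1.$$

*The lower bound $1/(C\sqrt n)$ holds even when the paths are fully observed. The upper bound holds on every class $\mathcal M(K,\gamma)$, with $C=C(k,K,\gamma)$.*

Thus $n$ grid points can be replaced by order $\sqrt n$, and by no smaller order, wherever they are placed. Randomizing the common grid cannot make its size bounded. We prove in the Appendix that, for every $K\ge2$, any scheme whose common grid is drawn independently of the paths satisfies

$$\sup_{\mu\in\mathcal D(K)}\mathbb E\,\mathcal E(\hat{\mathbf c},\mu)\ge\frac1{96(d+k)^2}.\tag{2.6}$$

## 3 Clustering with two points per path

### 3.1 Spliced paths

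We assume that $n$ exceeds a suitable absolute constant. For smaller $n$ the scheme returns $\hat{\mathbf c}=0$. Choose $M=2^L$ with $n^{2/5}\le M<2n^{2/5}$. Draw independent times $T_1,\dots,T_M$, with $T_i$ uniform on $((i-1)/M,i/M]$. For each level $\ell=0,\dots,L$, put

$$m=2^\ell,\qquad t_i=T_{iM/m}\quad(1\le i\le m),\qquad N=N_\ell=\Big\lfloor\frac{n}{5m(\ell+1)^2}\Big\rfloor .$$

Note that $t_i$ lies in $I_i=((i-1)/m,i/m]$. Every observed value receives an independent uniform label, and labelled values are ordered lexicographically. The labels only serve to break ties.

Let $\beta=\lceil\ln^2n\rceil$. Level $\ell$ uses the following groups of paths, all groups being disjoint.

* *Starting values.* We evaluate $N$ paths at $t_1$.
* *Bins.* For each $i<m$, we evaluate $N$ paths at $t_i$. Their order statistics of ranks $\beta,2\beta,\dots,(\lfloor N/\beta\rfloor-1)\beta$ cut the labelled line into intervals, called the bins of step $i$.
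* *Pools.* For each $i<m$, we evaluate $2N$ paths at $t_i$ and $t_{i+1}$. These pairs form the pool of step $i$.

This takes at most $\sum_\ell3\cdot2^\ell N_\ell\le n\pi^2/10<n$ paths, each evaluated at most twice.

From each starting value $Y_1$ we build a *spliced path* $Y=(Y_1,\dots,Y_m)$. Given $Y_i$, take the first unused pair in the pool of step $i$ whose first entry is in the same bin as $Y_i$, and call this pair $(Y_i',Y_{i+1})$. The total mismatch of the path is

$$V=\sum_{i<m}|Y_i'-Y_i|.$$

If at some point no such pair is left, we say that the construction fails.

### 3.2 Empirical criterion

Let $e_0=1$ and $e_r(t)=\sqrt2\cos(\pi rt)$ for $r\ge1$, and define

$$|u|_\alpha^2=\sum_{r\ge0}(1+r)^{2\alpha}\langle u,e_r\rangle^2.$$

The norm $|u|_1$ is equivalent to $|u(0)|+\|u'\|$. We look for centers in the compact set $\mathcal C=\{u:|u|_1\le R\}$, where $R=R(K,\gamma)$ is given by Lemma 4.2.

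Minimizing the distortion amounts to maximizing the expectation of the largest coordinate of

$$s_{\mathbf c}(x)=\big(2\langle x,c_j\rangle-\|c_j\|^2\big)_{j\le k}.$$

We smooth this maximum. With $\tau=n^{-1/4}/\ln n$, let

$$\Phi(a)=\tau\ln\sum_{j\le k}e^{a_j/\tau},\qquad F_{\mathbf c}=\Phi\circ s_{\mathbf c},\qquad G(\mathbf c)=\mathbb EF_{\mathbf c}(X).$$

We identify $y\in\mathbb R^m$ with the function $\sum_iy_i\mathbf 1_{I_i}$. For even $m$, its coarsening $y^\circ$ is given by $y^\circ_{2i-1}=y^\circ_{2i}=y_{2i}$. Put

$$\Delta^0_{\mathbf c}(y)=F_{\mathbf c}(y),\qquad \Delta^\ell_{\mathbf c}(y)=F_{\mathbf c}(y)-F_{\mathbf c}(y^\circ)\quad(\ell\ge1).$$

If $X^{(\ell)}=(X(t_i))_{i\le m}$ is a true path sampled at level $\ell$, then $(X^{(\ell)})^\circ=X^{(\ell-1)}$. Hence

$$\sum_{\ell=0}^L\Delta^\ell_{\mathbf c}(X^{(\ell)})=F_{\mathbf c}(X^{(L)}).\tag{3.1}$$

The terms of high level are small, so few spliced paths are needed to estimate their means. We set

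$$\hat G(\mathbf c)=\sum_{\ell=0}^L\frac1{N_\ell}\sum_{Y\text{ of level }\ell}\Delta^\ell_{\mathbf c}(Y)\mathbf 1_{\{V\le1\}},\tag{3.2}$$

and $\hat G=0$ if the construction fails. The scheme returns a measurable maximizer $\hat{\mathbf c}$ of $\hat G$ over $\mathcal C^k$.

### 3.3 Result

**Theorem 3.1.** *Let $k\ge2$, $K\ge2$ and $\gamma>0$. There is $C=C(k,K,\gamma)$ such that the above scheme of level two satisfies*

$$\sup_{\mu\in\mathcal M(K,\gamma)}\mathbb E\,\mathcal E(\hat{\mathbf c},\mu)\le\frac C{\sqrt n}\qquad\text{for all }n.$$

*For each $\delta\in(0,1)$, there is also a scheme of level two such that, for every $\mu\in\mathcal M(K,\gamma)$, with probability at least $1-\delta$,*

$$\mathcal E(\hat{\mathbf c},\mu)\le C\sqrt{\frac{\ln(e/\delta)}n}.$$

*For diffusions, $\limsup_{n}\sqrt n\,\mathcal R_{n,2}(K)\le C_K\sqrt k\,\ln^2k$.*

Neither the rate nor the number of points can be improved.

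**Theorem 3.2.** *For every $k\ge2$ there is $K_0(k)$ such that, for each $K\ge K_0(k)$, there is $C=C(k,K)$ with*

$$\mathcal R_{n,1}(K)\ge\frac1C\qquad\text{and}\qquad\frac1{C\sqrt n}\le\mathcal R_{n,d}(K)\le\frac C{\sqrt n}\qquad\text{for all }n\ge1,\ d\ge2.$$

The schemes of Theorem 3.1 choose all their times before seeing any data, whereas the lower bounds allow adaptive choices. These results concern the number of evaluations. We make no claim about the time needed to maximize (3.2).

## 4 Proofs

### 4.1 Preliminary estimates

In this subsection, $\mu\in\mathcal M(K,\gamma)$. We use $\|\cdot\|_p$ for the $L^p$ norm of a real random variable. For a random function $Z$ and $p\ge2$, Minkowski's inequality gives

$$\big\||Z|_{-1}\big\|_p\le2\sup_r\|\langle Z,e_r\rangle\|_p.\tag{4.1}$$

Fix times $t_1<\dots<t_m$. A *perturbed chain* is a sequence $(Y_i,Y_i')$ in $E^2$, adapted to a filtration $(\mathcal F_i)$, such that $Y_{i+1}$ has conditional law $P_{t_i,t_{i+1}}(Y_i',\cdot)$ given $\mathcal F_i$. We put $\kappa_i=|Y_i'-Y_i|$ and $V=\sum_{i<m}\kappa_i$. A true path is a perturbed chain with $V=0$.

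**Lemma 4.1.** *For a perturbed chain and real numbers $a_i$, not all zero, let $S=\sum_ia_i(Y_{i+1}-Y_i')$ and $v^2=\sum_ia_i^2(t_{i+1}-t_i)$. Then*

$$\|S\|_2\le C_Kv,\qquad\mathbb E\exp\Big(\frac{|S|}{v+\rho\max_i|a_i|}\Big)\le2e^{2K}.$$

PROOF. Consider an increment over a time $u$. Jensen's inequality in (2.2), with $\lambda\to0$, bounds its conditional mean by $Ku$ in absolute value. Taking $\lambda=\pm1$ and using $z^2\le e^z+e^{-z}-2$ bounds its conditional second moment by $C_Ku$. Since $\sum_i|a_i|(t_{i+1}-t_i)\le v$, the Doob decomposition gives the first bound. For the second, apply (2.2) successively with $\lambda=\pm a_i/(v+\rho\max_j|a_j|)$. □

Suppose that $Y_1$ has the law of $X(t_1)$ and that $V\le1$. By the lemma,

$$\Big\|\sum_ia_i(Y_{i+1}-Y_i)\Big\|_{200}\le C_K\max_i|a_i|.$$

Summation by parts writes $\langle Y,e_r\rangle$ as $Y_1\int e_r$ plus such a sum, with coefficients $O(1/(1+r))$. For even $m$, the same is true of $\langle Y^\circ,e_r\rangle$. With the notation $Dy=y^\circ-y$, we also have

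$$\langle Dy,e_r\rangle=\sum_i(y_{2i}-y_{2i-1})\int_{I_{2i-1}}e_r.\tag{4.2}$$

Consequently, with $m$ even in the last two bounds,

$$\mathbb E|Y|_{1/4}^2\le C_K,\qquad\mathbb E|Y^\circ|_{1/4}^2\le C_K,\qquad\big\||DY|_{-1}\big\|_{200}\le C_K/m.\tag{4.3}$$

The next lemma shows that optimal centers are smoother than the paths. For Gaussian processes this was observed by Luschgy and Pagès (2002).

**Lemma 4.2.** *(i) For a square integrable random variable $w$, the function $\psi(t)=\mathbb E[wX(t)]$ is absolutely continuous and $|\psi|_1\le C_K\|w\|_2$. Moreover, $\|\langle X,u\rangle\|_2\le C_K|u|_{-1}$ for $u\in\mathscr H$.*

*(ii) If $t_i\in I_i$ and $X^\pi=(X(t_i))_{i\le m}$, then $\|\langle X^\pi-X,u\rangle\|_2\le C_K\|u\|/m$.*

*(iii) There is $R=R(K,\gamma)\ge1$ such that all optimal centers belong to $\mathcal C$. When $\rho=0$, one may take $R=C_K\ln(e+1/\gamma)$.*

PROOF. (i) Apply Lemma 4.1 on any subdivision, taking for $a_i$ the difference quotients of $\psi$. Then $v^2=\mathbb E[wS]\le C_K\|w\|_2v$. By the Riesz criterion, $\psi$ is absolutely continuous with $\|\psi'\|\le C_K\|w\|_2$. The same bound holds for $|\psi(0)|$. The last claim follows by duality, since $\mathbb E[w\langle X,u\rangle]=\langle\psi,u\rangle$.

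(ii) With $s_i=(i-1+\theta)/m$,

$$\langle X^\pi-X,u\rangle=\int_0^1\sum_i\frac{u(s_i)}m\big(X(t_i)-X(s_i)\big)\,\mathrm d\theta.$$

These increments are over nonoverlapping intervals of length at most $1/m$. The integrand therefore has second moment at most $C_Km^{-3}\sum_iu(s_i)^2$, and we integrate in $\theta$.

(iii) By (2.4), all cells of an optimal $\mathbf c$ have positive masses $p_j$. Let $p_j$ be the smallest, and let $i\ne j$. Each center satisfies $\|c_l\|^4\le\mathbb E\|X\|^4/p_l$. Assigning cell $j$ to $c_i$ thus shows that

$$\gamma\le p_j\|c_i-c_j\|^2\le C_K\sqrt{p_j}.$$

On the other hand, (i) gives $|c_l|_1\le C_K/\sqrt{p_l}$ for all $l$, which proves the first claim. If $\rho=0$, Lemma 4.1 and Jensen's inequality give $\mathbb E[|S|\mid A]\le v\ln(2e^{2K}/\mathbb P(A))$ for any event $A$, and there is a similar bound for $X(0)$. The proof of (i) then yields $|c_l|_1\le C_K\ln(e/p_l)$. □

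We use the standard entropy bound for ellipsoids (see Carl and Stephani, 1990, Section 1.3). For $\alpha<1$, the set $\mathcal C$ has an $\varepsilon$-net for $|\cdot|_\alpha$ whose cardinality has logarithm at most

$$C_\alpha(R/\varepsilon)^{1/(1-\alpha)}.\tag{4.4}$$

**Lemma 4.3.** *Let $(f_{\mathbf c})_{\mathbf c\in\mathcal C^k}$ be a real process with $f_0=0$. Assume that $|f_{\mathbf c}|\le A_1$ and $|f_{\mathbf c}-f_{\mathbf c'}|\le A_2\max_j|c_j-c_j'|_{-1/4}$ for random variables $A_1,A_2$. The average $\bar f$ of $N$ independent copies satisfies, with $C_0$ absolute,*

$$\mathbb E\sup_{\mathbf c}|\bar f_{\mathbf c}-\mathbb Ef_{\mathbf c}|\le C_0\sqrt{k/N}\,\|A_1\|_2^{3/5}\big(R\|A_2\|_2\big)^{2/5}.$$

PROOF. Let $\hat A_1,\hat A_2$ be the empirical $L^2$ norms of $A_1,A_2$. By (4.4), the entropy of the class in the empirical $L^2$ metric is $O(k(R\hat A_2/\varepsilon)^{4/5})$. Symmetrization and Dudley's inequality (van der Vaart and Wellner, 1996, Lemma 2.3.1 and Corollary 2.2.8) bound the left side by a multiple of

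$$\sqrt{k/N}\ \mathbb E\int_0^{\hat A_1}(R\hat A_2/\varepsilon)^{2/5}\,\mathrm d\varepsilon.$$

Hölder's inequality concludes the proof. □

The hypotheses of this lemma will be checked with the identity

$$s_{\mathbf c}(x)_j-s_{\mathbf c'}(x)_j=\langle2x-c_j-c_j',\,c_j-c_j'\rangle.\tag{4.5}$$

### 4.2 Proof of Theorem 2.1

As in Bartlett et al (1998) and Antos (2005), the lower bounds perturb a distribution that has competing optimal solutions. Take points $a_0<\dots<a_k$, symmetric about $0$, whose first and last gaps equal $1$ and whose other gaps equal $2$. Let $\xi$ be uniform on these points, and let $\nu$ be its law as a constant function.

Any assignment to $k$ centers merges at least two points, and the cheapest choices merge exactly one of the two end pairs. Let $\mathbf c^+$ be the centers obtained by merging $a_{k-1}$ and $a_k$. There are finitely many assignments. Hence every minimizing sequence for $\nu$ has a subsequence that converges in $\mathscr H^k$, up to ordering, to $\mathbf c^+$ or to $-\mathbf c^+$.

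Fix a smooth, even, compactly supported function $\phi$, equal to $1$ at $\pm a_k$ and to $0$ at the other $a_i$.

**Lemma 4.4.** *For all $\varepsilon>0$ small enough in terms of $k$, the following bounds hold for all $\mathbf c\in\mathscr H^k$.*

*(i) Let $Z=\xi+\varepsilon B$. Let $g:[0,1]\to[0,\varepsilon]$ be continuous, with $0<\sup g\le2\int g$. The laws $\mu^\pm$ of $Z\pm g\phi(Z)$ satisfy*
$$\mathcal E(\mathbf c,\mu^+)+\mathcal E(\mathbf c,\mu^-)\ge\frac1{k+1}\int g.$$

*(ii) Let $0<h\le\varepsilon$, and obtain $\xi^\pm$ from $\xi$ by moving mass $h$ from $\mp a_k$ to $\pm a_k$. The laws $\mu^\pm$ of $\xi^\pm+\varepsilon B$ satisfy*
$$\mathcal E(\mathbf c,\mu^+)+\mathcal E(\mathbf c,\mu^-)\ge h/4.$$

PROOF. In both cases $x\mapsto-x$ exchanges $\mu^+$ and $\mu^-$, so their optimal distortions agree. The sum of the excess distortions is therefore at least $|\Lambda|$, where $\Lambda=W_k(\mathbf c,\mu^+)-W_k(\mathbf c,\mu^-)$.

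Suppose that one of the claims has a sequence of counterexamples with $\varepsilon\to0$. By (2.1), their centers form a minimizing sequence for $\nu$. By symmetry, we may assume that $\mathbf c\to\mathbf c^+$.

In case (i), put $Z_\theta=Z+\theta g\phi(Z)$. Differentiating a minimum of finitely many quadratic functions of $\theta$ gives

$$\Lambda=2\int_{-1}^1\mathbb E\big\langle Z_\theta-q_{\mathbf c}(Z_\theta),\,g\phi(Z)\big\rangle\,\mathrm d\theta.$$

Each $a_i$ has a unique nearest center in $\mathbf c^+$, and $0\le g/\int g\le2$. By dominated convergence,

$$\frac\Lambda{\int g}\longrightarrow4\,\mathbb E\big[(\xi-q_{\mathbf c^+}(\xi))\phi(\xi)\big]=\frac2{k+1}.$$

In case (ii),

$$\frac\Lambda h=2\,\mathbb E\Big[\min_j\|a_k+\varepsilon B-c_j\|^2-\min_j\|a_0+\varepsilon B-c_j\|^2\Big]\longrightarrow\frac12.$$

Both limits contradict the choice of the sequence. □

PROOF OF THEOREM 2.1. Fix a small $\varepsilon=\varepsilon(k)$. Given a grid $\mathscr S$ of $d$ points, let

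$$g(t)=\varepsilon\min\big(\operatorname{dist}(t,\mathscr S),\,1/(4d)\big).$$

This function equals $\varepsilon/(4d)$ on a set of measure at least $1/2$, so Lemma 4.4(i) applies. For small $\varepsilon$, the maps $z\mapsto z\pm g(t)\phi(z)$ have derivatives in $[1/2,3/2]$. Hence $Z(t)$ is a Borel function of $t$ and $X^\pm(t)$, where $X^\pm=Z\pm g\phi(Z)$. Itô's formula gives

$$\mathrm dX^\pm=\pm\Big(g'\phi(Z)+\frac{\varepsilon^2}2g\phi''(Z)\Big)\mathrm dt+\varepsilon\big(1\pm g\phi'(Z)\big)\mathrm dB.$$

Since $|g'|\le\varepsilon$, both laws belong to $\mathcal D(K_0)$ with $K_0$ depending only on $k$. The two processes coincide on $\mathscr S$. Every scheme using this grid therefore has risk at least $\varepsilon/(16(k+1)d)$ under one of them.

Next use Lemma 4.4(ii) with $h=\varepsilon/\sqrt n$. The Kullback–Leibler divergence between $\mu^+$ and $\mu^-$ is at most $16(k+1)h^2$. For small $\varepsilon$, Pinsker's inequality bounds the total variation between the laws of $n$ full paths by $1/2$. Every estimator thus has risk at least $h/16$ under one of the two laws.

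For the upper bound, use the grid $\{i/d:1\le i\le d\}$ and minimize the empirical distortion of $X_1^\pi,\dots,X_n^\pi$ over $\mathcal C^k$. Equivalently, maximize the empirical mean of $f_{\mathbf c}=\max_js_{\mathbf c}(X^\pi)_j$. By (4.3), (4.5) and Lemma 4.3, the expected uniform deviation of this mean is at most $C/\sqrt n$. By (4.1) and Lemma 4.2(ii),

$$\big|\mathbb Ef_{\mathbf c}-\mathbb E\max_js_{\mathbf c}(X)_j\big|\le2R\,\mathbb E|X^\pi-X|_{-1}\le C/d.$$

Since $\mathcal C^k$ contains the optimal centers, the bound holds on $\mathcal M(K,\gamma)$. It holds on $\mathcal D(K)$ by (2.5). □

### 4.3 Proof of Theorem 3.1

Fix $\mu\in\mathcal M(K,\gamma)$. All suprema in $\mathbf c$ are over $\mathcal C^k$. We control in turn the effects of the smoothing, of the random times and of the splicing.

The smoothing costs only $\tau^2$, because nearly optimal centers leave little mass near the cell boundaries. This quantifies the fact that optimal boundaries are null sets (Graf and Luschgy, 2000, Theorem 4.2). The proof transfers mass between two cells, as in Hartigan's method (see Telgarsky and Vattani, 2010).

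**Lemma 4.5.** *If $\hat{\mathbf c}$ maximizes a function $H$ over $\mathcal C^k$, then $\mathcal E(\hat{\mathbf c},\mu)\le4\sup|H-G|+C\tau^2$.*

PROOF. Fix $\mathbf c$ and put $\epsilon=\mathcal E(\mathbf c,\mu)$. Let $U$ be the difference between the two largest coordinates of $s_{\mathbf c}(X)$. We claim that

$$\mathbb P(U\le u)\le C(u+\sqrt\epsilon),\qquad u>0.\tag{4.6}$$

We may assume that $\epsilon<\gamma/2$. Deleting a center shows that, for $i\neq j$,

$$\|c_i-c_j\|\ge W_{k-1}^\star(\mu)^{1/2}-W_k(\mathbf c,\mu)^{1/2}\ge1/C.$$

Suppose that a random index $J$ satisfies $\mathbb E\|X-c_J\|^2\le W_k^\star(\mu)+\epsilon'$, and let $z=\mathbb E[(X-c_j)\mathbf 1_{\{J=j\}}]$. Replacing $c_j$ by $c_j+z$ lowers this cost by at least $\|z\|^2$. Hence $\|z\|^2\le\epsilon'$.

Let $A$ be the event that $c_i$ is the nearest center, $c_j$ is the second nearest, and $U\le u$, with ties broken by index. Apply the preceding remark first to the nearest index, and then to the index changed to $j$ on $A$. Subtracting the two vectors gives

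$$\big\|\mathbb E[(X-c_j)\mathbf 1_A]\big\|\le\sqrt\epsilon+\sqrt{\epsilon+u\mathbb P(A)}.$$

On $A$ we have $\langle X-c_j,c_i-c_j\rangle\ge\|c_i-c_j\|^2/2$, so the left side is at least $\mathbb P(A)/C$. Solving for $\mathbb P(A)$ and summing over $(i,j)$ proves (4.6). It follows that

$$0\le G(\mathbf c)-\mathbb E\max_js_{\mathbf c}(X)_j\le k\tau\,\mathbb Ee^{-U/\tau}\le C\tau(\tau+\sqrt\epsilon)\le\frac\epsilon2+C\tau^2.$$

For optimal $\mathbf c^\star\in\mathcal C^k$, we obtain $\frac12\mathcal E(\hat{\mathbf c},\mu)\le G(\mathbf c^\star)-G(\hat{\mathbf c})+C\tau^2$. Finally, $G(\mathbf c^\star)-G(\hat{\mathbf c})\le2\sup|H-G|$. □

Give $\mathbb R^k$ the maximum norm $|\cdot|$. The gradient of $\Phi$ is a probability vector, and its Hessian is $1/\tau$ times the covariance form of this probability. Thus $\Phi$ is $1$-Lipschitz, $|\nabla^2\Phi(z,z')|\le|z||z'|/\tau$, and

$$\big|\Phi(a+z)-\Phi(a)-\Phi(a'+z')+\Phi(a')\big|\le|z-z'|+|z'|\min\Big(2,\frac{|a-a'|}\tau\Big).\tag{4.7}$$

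**Lemma 4.6.** *Let $T=(T_1,\dots,T_M)$ and $G_T(\mathbf c)=\mathbb E[F_{\mathbf c}(X^{(L)})\mid T]$. Then*

$$\mathbb E\sup|G_T-G|\le Cn^{-0.51}\ln n.$$

PROOF. Put $g=G_T-G$, and suppose that $\max_j|c_j-c_j'|_{-1}\le\varepsilon$. Since $\|u\|^2\le|u|_1|u|_{-1}$, we have $\|c_j-c_j'\|\le C\sqrt\varepsilon$. Apply (4.7) with $a=s_{\mathbf c}(X)$ and $z=(2\langle X^{(L)}-X,c_j\rangle)_j$, and with $a',z'$ defined likewise from $\mathbf c'$. Lemma 4.2, (4.5) and the Cauchy–Schwarz inequality give, for every $T$,

$$|g(\mathbf c)-g(\mathbf c')|\le\frac CM\Big(\sqrt\varepsilon+\frac\varepsilon\tau\Big).$$

Now fix $\mathbf c$, and let $\psi_j(t)=\mathbb E[\partial_j\Phi(s_{\mathbf c}(X))X(t)]$. This function does not depend on $T$, and $|\psi_j|_1\le C$. Let $\psi_j^T$ be the step function with values $\psi_j(T_i)$. Taylor's formula and Lemma 4.2(ii) give

$$\Big|g(\mathbf c)-2\sum_j\langle\psi_j^T-\psi_j,c_j\rangle\Big|\le\frac C{M^2\tau}.$$

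Let $\Pi$ be the orthogonal projection on step functions of level $L$. By Poincaré's inequality,

$$\big|\mathbb E\langle\psi_j^T-\psi_j,c_j\rangle\big|=\big|\langle\Pi\psi_j-\psi_j,\,c_j-\Pi c_j\rangle\big|\le C/M^2.$$

Furthermore, $\langle\psi_j^T,c_j\rangle=\sum_i\psi_j(T_i)\int_{I_i}c_j$ is a sum of independent terms. The $i$-th term ranges over an interval of length at most $CM^{-1}\int_{I_i}|\psi_j'|$, and the squares of these lengths sum to at most $CM^{-3}$.

By (4.4), $\mathcal C^k$ has an $\varepsilon$-net for $|\cdot|_{-1}$ with at most $\exp(C\varepsilon^{-1/2})$ points. Hoeffding's inequality on this net yields, for $\varepsilon\le1$,

$$\mathbb E\sup|g|\le C\Big(\frac{\sqrt\varepsilon}M+\frac\varepsilon{M\tau}+\frac1{M^2\tau}+\frac1{M^{3/2}\varepsilon^{1/4}}\Big).$$

It remains to take $\varepsilon=n^{-0.36}$. □

The next bound involves the expected size of a single mismatch, although a path contains $m-1$ of them.

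**Lemma 4.7.** *Fix $T$ and a level $\ell\ge1$. Consider a perturbed chain on the times of this level such that $Y_1$ has the law of $X(t_1)$, $V\le1$, and $\mathbb E\kappa_i\le\eta$ for all $i$. Then, for every $\mathbf c\in\mathcal C^k$,*

$$\big|\mathbb E\Delta^\ell_{\mathbf c}(Y)-\mathbb E\Delta^\ell_{\mathbf c}(X^{(\ell)})\big|\le C\ell\,\tau^{-1/3}\eta^{0.99}.$$

PROOF. Write $\Delta=\Delta^\ell_{\mathbf c}$. Following Lindeberg's method, we remove the mismatches one at a time. Given $\mathcal F_i$, let $Q_i$ and $Q_i'$ be the laws of

$$x=(Y_1,\dots,Y_i,x_{i+1},\dots,x_m)$$

when the last coordinates follow the true transitions, started at time $t_i$ from $Y_i$ and from $Y_i'$ respectively. Since $\mathbb E\,Q_i'\Delta=\mathbb E\,Q_{i+1}\Delta$,

$$\mathbb E\Delta(Y)-\mathbb E\Delta(X^{(\ell)})=\sum_{i<m}\mathbb E[Q_i'\Delta-Q_i\Delta].\tag{4.8}$$

Fix $i$ and condition on $\mathcal F_i$. Let $x^{[h]}$ be obtained from $x$ by replacing $x_j$ with $Y_i$ for $i<j\le\min(i+h,m)$. The vector $x^{[m]}$ is $\mathcal F_i$-measurable, and we put

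$$\Gamma_i=1+m|Dx^{[m]}|_{-1}.$$

For $h\in\{0,1,2,4,\dots,m/2\}$, let $h'=\max(1,2h)$ and $H_h=\Delta(x^{[h]})-\Delta(x^{[h']})$. These $\ell+1$ functions sum to $\Delta(x)-\Delta(x^{[m]})$, and $H_h=0$ if $i+h\ge m$. For any other $h$, set

$$w=\rho+\sqrt{t_{i+h+1}-t_i}+\kappa_i\le3.$$

The only random coordinates on which $H_h$ depends are $x_{i+h+1},\dots,x_m$. By (2.3) and the Markov property, the total variation $\theta$ between their laws under $Q_i$ and $Q_i'$ satisfies

$$\theta\le\min\Big(1,\frac{K\kappa_i}{w-\kappa_i}\Big)\le\frac{2K\kappa_i}w.\tag{4.9}$$

We next bound the size of $H_h$. Let $j^*=\min(i+h',m)$ and $z=x^{[h]}-x^{[h']}$, so that

$$z_j=(x_j-Y_i)\mathbf 1_{\{i+h<j\le j^*\}}.$$

We have $t_{j^*}-t_i\le3(t_{i+h+1}-t_i)$. This is immediate for $h=0$. For $h\ge1$ it follows from $t_{i+h+1}-t_i\ge h/m$ and $t_{j^*}-t_i\le(2h+1)/m$.

Both $\langle z,e_r\rangle$ and $\langle Dz,e_r\rangle$ are linear combinations of the increments $x_{j+1}-x_j$, $i\le j<j^*$. The coefficients of the first are at most $\sqrt2h'/m$ in absolute value. Those of the second are at most $3\sqrt2/m$. Indeed, the nonzero differences $z_{2j}-z_{2j-1}$ in (4.2) are distinct single increments, except for at most two at the ends of the window. Under $Q_i'$, the first increment also contains the shift $Y_i'-Y_i$, of size $\kappa_i$. Lemma 4.1 and (4.1) therefore give, under either law,

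$$\big\||z|_{-1}\big\|_{200}\le\frac{Ch'w}m,\qquad\big\||Dz|_{-1}\big\|_{200}\le\frac{Cw}m.$$

The same argument, applied to $x^{[h']}-x^{[m]}$, gives $\big\||Dx^{[h']}|_{-1}\big\|_{200}\le C\Gamma_i/m$.

Since $|\langle u,c_j\rangle|\le R|u|_{-1}$, inequality (4.7) implies

$$|H_h|\le C|Dz|_{-1}+C|Dx^{[h']}|_{-1}\min\big(1,|z|_{-1}/\tau\big).$$

If $h\ge1$, then $h'/m\le2w^2$. Hence, under either law,

$$\|H_h\|_{100}\le\frac{C\Gamma_i}m\Big(w+\min\big(1,w^3/\tau\big)\Big)\le\frac{C\Gamma_i\,w}{m\,\tau^{1/3}}.\tag{4.10}$$

The last bound also holds for $h=0$, because $|H_0|\le C(|z|_{-1}+|Dz|_{-1})$.

A maximal coupling and Hölder's inequality bound $|Q_i'H_h-Q_iH_h|$ by $2\theta^{0.99}$ times the right side of (4.10). Using (4.9) and $w\le3$, and summing over $h$, we obtain

$$|Q_i'\Delta-Q_i\Delta|\le\frac{C\ell}{m\,\tau^{1/3}}\,\Gamma_i\,\kappa_i^{0.99}.$$

We now remove the conditioning. As in (4.3), $\|\Gamma_i\|_{100}\le C$. Hölder's inequality gives $\mathbb E[\Gamma_i\kappa_i^{0.99}]\le C\eta^{0.99}$, and the lemma follows from (4.8). □

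For the analysis only, extend every pool to an infinite independent sequence. The construction then never fails. We call the resulting paths *ideal*. They equal the actual spliced paths unless the actual construction fails. Let $\mathcal G$ be the $\sigma$-field generated by $T$ and the bins.

**Lemma 4.8.** *Given $\mathcal G$, the ideal paths of each level are independent and identically distributed perturbed chains, in which $Y_i$ and $Y_i'$ have the law of $X(t_i)$. There is an event $\Omega_0\in\mathcal G$, of probability at least $1-C/n$, on which*

$$\mathbb E[\kappa_i\mid\mathcal G]\le\eta:=Cn^{-3/5}\ln^5n$$

*at all levels and steps. The actual construction fails with probability at most $C/n$.*

PROOF. Split each infinite pool according to the bin of the first entry. Given $\mathcal G$, this produces independent sequences, each consisting of independent pairs with the corresponding conditional law. Every request reads a new term of one of these sequences. The ideal paths are therefore independent copies of a perturbed chain. If the labelled $Y_i$ has the law of the labelled $X(t_i)$, then each bin is requested with its true probability. So $(Y_i',Y_{i+1})$ has the law of a true labelled pair, and the marginals follow by induction.

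Let $\Omega_0$ be the event that all bins have probability in $[\beta/(2N),4\beta/N]$, where $N$ is that of their level. The labelled law has no atoms, and a bin is a union of between $\beta$ and $2\beta$ consecutive spacings. Its probability is thus distributed as the $j$-th of $N$ uniform order statistics, for some $\beta\le j\le2\beta$. There are at most $n$ bins, so Chernoff's bound gives $\mathbb P(\Omega_0^c)\le2ne^{-\beta/C}$.

Given $\mathcal G$, a bin of probability $p$ receives a $\mathrm{Bin}(N,p)$ number of requests, and the actual pool holds a $\mathrm{Bin}(2N,p)$ number of pairs for it. Failure requires that, for some bin, the first number exceeds $3Np/2$ or the second falls below $3Np/2$. On $\Omega_0$ this has probability at most $2ne^{-\beta/C}\le C/n$.

Finally, Lemma 4.1 provides $A=C_K\ln n$ such that $\sup_t\mathbb E(|X(t)|-A)_+\le1/n$. The oscillations over the bins of the projection onto $[-A,A]$ sum to at most $2A$. Since $Y_i$ and $Y_i'$ share a bin, on $\Omega_0$ we have

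$$\mathbb E[\kappa_i\mid\mathcal G]\le\frac{8A\beta}N+\frac2n.$$

We conclude with $N\ge n^{3/5}/(C\ln^2n)$. □

PROOF OF THEOREM 3.1. Let $\tilde G$ be the criterion (3.2) computed from the ideal paths, and condition on $\mathcal G$.

To an ideal path $Y$ we attach a second perturbed chain $\tilde Y$. It follows $Y$ until the first mismatch that would bring the total above $1$. That mismatch is suppressed, and from then on $\tilde Y$ follows the true transitions with fresh randomness. Thus $\tilde Y$ has total mismatch at most $1$, its mismatches are bounded by those of $Y$, and $\tilde Y=Y$ on $\{V\le1\}$.

*Fluctuations.* For $\ell\ge1$, Lemma 4.3 applies to $f_{\mathbf c}=\Delta^\ell_{\mathbf c}(Y)\mathbf 1_{\{V\le1\}}$ with

$$A_1=2R|D\tilde Y|_{-1},\qquad A_2=2|\tilde Y|_{1/4}+2|\tilde Y^\circ|_{1/4}+4R.$$

By (4.3), $\|A_1\|_2\le C_KR2^{-\ell}$ and $\|A_2\|_2\le C_KR$. At level $0$ the lemma applies to $F_{\mathbf c}(Y)-\tau\ln k$, with $\|A_1\|_2\le C_KR^2$ and $\|A_2\|_2\le C_KR$. Since $\sum_\ell(\ell+1)2^{-\ell/10}<\infty$,

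$$\mathbb E\sup\big|\tilde G-\mathbb E[\tilde G\mid\mathcal G]\big|\le C_KR^2\sum_{\ell=0}^L2^{-3\ell/5}\sqrt{\frac k{N_\ell}}\le C_KR^2\sqrt{\frac kn}.\tag{4.11}$$

*Bias.* Level $0$ involves no splicing. For $\ell\ge1$, on $\Omega_0$, Markov's inequality gives $\mathbb P(V>1\mid\mathcal G)\le m\eta$. By (4.3) and Hölder's inequality,

$$\mathbb E\big[|\Delta^\ell_{\mathbf c}(\tilde Y)|\mathbf 1_{\{V>1\}}\mid\mathcal G\big]\le\frac Cm(m\eta)^{0.99}\le C\eta^{0.99}.$$

Apply Lemma 4.7 to $\tilde Y$, and sum over the levels using (3.1). On $\Omega_0$,

$$\sup\big|\mathbb E[\tilde G\mid\mathcal G]-G_T\big|\le CL^2\tau^{-1/3}\eta^{0.99}\le Cn^{1/12-0.594}\ln^8n\le Cn^{-0.51}.$$

Outside $\Omega_0$, the left side is at most $C$ by (4.3).

*Conclusion.* We have $\hat G=\tilde G$ unless the construction fails, in which case $\sup|\hat G-G|=\sup|G|\le C$. Combining the bias bound with (4.11) and Lemmas 4.6 and 4.8 gives

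$$\mathbb E\sup|\hat G-G|\le C_KR^2\sqrt{k/n}+Cn^{-0.51}\ln n.\tag{4.12}$$

As $\tau^2=1/(\sqrt n\ln^2n)$, Lemma 4.5 proves the bound in expectation. For $\mathcal D(K)$, (2.5) and Lemma 4.2(iii) allow $R=C_K\ln k$, which gives the last assertion.

For the bound in probability, split the paths into $J=2\lceil4\ln(1/\delta)\rceil+1$ blocks of size $n'=\lfloor n/J\rfloor$. If $n'$ is below the absolute constant of Section 3.1, returning $0$ suffices. Otherwise, build an independent criterion from each block, with $n'$ in place of $n$. By (4.12), each is uniformly within $C/\sqrt{n'}$ of the same function $G$ with probability at least $3/4$. By Hoeffding's inequality, this holds for more than half of them with probability at least $1-e^{-J/8}\ge1-\delta$. It then holds for their pointwise median, to which we apply Lemma 4.5. □

### 4.4 Proof of Theorem 3.2

The case $d\ge2$ follows from Theorems 2.1 and 3.1. For $d=1$, we construct two diffusions with the same one-point marginals for which no centers are simultaneously close to optimal.

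Let $\xi_1,\xi_2$ be independent with density $1/(\pi\cosh x)$. Let $\nu_0$ be the law of the constant function $\xi_1$, and let $\nu_1$ be the law of $\xi_1\mathbf 1_{[0,1/3]}+\xi_2\mathbf 1_{(1/3,1]}$. We claim that

$$\inf_{\mathbf c}\big[\mathcal E(\mathbf c,\nu_0)+\mathcal E(\mathbf c,\nu_1)\big]>0.\tag{4.13}$$

Suppose not. Both laws live in one plane, and projecting the centers on it does not increase either distortion. A minimizing sequence for $\nu_0$ in this plane is bounded, since $W_{k-1}^\star(\nu_0)>W_k^\star(\nu_0)$. Some $\mathbf c$ is therefore optimal for both laws.

Optimality for $\nu_0$ makes the centers distinct constants. Under $\nu_1$, the cell of the largest one is then of the form $\{\xi_1+2\xi_2>u\}$. Its conditional mean must be a constant function, so $\mathbb E[(\xi_2-\xi_1)\mathbf 1_{\{\xi_1+2\xi_2>u\}}]=0$. By exchangeability, however, this expectation equals

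$$\tfrac12\,\mathbb E\Big[(\xi_2-\xi_1)\big(\mathbf 1_{\{\xi_1+2\xi_2>u\}}-\mathbf 1_{\{2\xi_1+\xi_2>u\}}\big)\Big].$$

The integrand is nonnegative, and it is positive with positive probability. This contradiction proves (4.13).

Let $Z$ be the stationary solution of $\mathrm dZ=-\tanh(Z)\,\mathrm dt+\sqrt2\,\mathrm dB$. Its marginals have the law of $\xi_1$. For small $\varepsilon>0$, let $v_0\equiv\varepsilon$, and let $v_1$ equal $\varepsilon^{-2}$ on $[1/3,1/3+\varepsilon]$ and $\varepsilon$ elsewhere. The process $X^i(t)=Z(\int_0^tv_i)$ has drift $-v_i(t)\tanh x$ and volatility $\sqrt{2v_i(t)}$. Its law $\mu_i$ thus belongs to $\mathcal D(K)$ when $K$ is large in terms of $\varepsilon$.

The process $X^0$ is within mean squared distance $O(\varepsilon)$ of the constant $X^0(0)$. Likewise, $X^1$ is within mean squared distance $O(\varepsilon)$ of $X^1(0)\mathbf 1_{[0,1/3]}+X^1(1)\mathbf 1_{(1/3,1]}$. Since $\int v_1\ge1/\varepsilon$ and $Z$ converges to equilibrium from every starting point, $(X^1(0),X^1(1))$ converges in law to $(\xi_1,\xi_2)$. The second moments are constant, so $\mu_i\to\nu_i$ in quadratic Wasserstein distance as $\varepsilon\to0$.

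By (2.1), inequality (4.13) remains true for $\mu_0,\mu_1$ once $\varepsilon=\varepsilon(k)$ is small enough. A single evaluation of a new path has the law of $\xi_1$ under both, however its time is chosen. The output of any scheme of level one therefore has the same law under $\mu_0$ and $\mu_1$, and one of its two risks is at least $1/C$. □

## 5 Appendix

PROOF OF (2.5). We first check (2.3). Let $x>y$ and $h=\sqrt{t-s}$. Run independent solutions from $x$ and $y$ at time $s$, and let $U$ be their difference. By the strong Markov property, the total variation in (2.3) is at most the probability that $U$ has not reached $0$ by time $t$. We may assume that $x-y<h$.

The drift of $U$ is at most $2K$, and its quadratic variation grows at rate at least $2/K^2$. Let $f(z)=1-e^{-4K^3z/h}$, and let $\zeta$ be the exit time of $U$ from $(0,h)$. Before $\zeta$, the drift of $f(U)$ is at most

$$f'(U)\,(2K-4K/h)\le-\frac1{C_Kh^2}.$$

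Optional stopping at $\zeta\wedge t$ gives

$$\frac{4K^3(x-y)}h\ge f(x-y)\ge f(h)\,\mathbb P\big(\zeta\le t,\ U(\zeta)=h\big)+\frac{\mathbb P(\zeta>t)}{C_K}.$$

This proves (2.3) with $\rho=0$.

We now check (2.4). Let $\mathbf c$ consist of $k-1$ optimal centers, with cell masses $p_j$. By Lemma 4.2(i), whose proof does not use (2.4), $\mathbb E|q_{\mathbf c}(X)|_1^2\le C_Kk$. For $r\ge1$, integration by parts gives

$$\pi r\langle X,e_r\rangle=-\int_0^1\sqrt2\sin(\pi rt)\,\mathrm dX(t).$$

The martingale part $m_r$ of this integral satisfies $\|m_r\|_2\ge1/K$. By Bessel's inequality, the squares of the drift parts sum over $r$ to at most $K^2$. With $U_r=\langle X-q_{\mathbf c}(X),e_r\rangle$, we deduce that

$$\sum_{r\ge1}\|\pi rU_r-m_r\|_2^2\le C_Kk.$$

Hence $\|U_r\|_2\ge1/(2\pi Kr)$ for some $r\le C_Kk$. As $q_{\mathbf c}(X)$ is a conditional expectation of $X$, we also have $\|U_r\|_4\le2\|\langle X,e_r\rangle\|_4\le C_K/r$. By Hölder's inequality,

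$$\mathbb E|U_r|\ge\|U_r\|_2^3/\|U_r\|_4^2\ge1/(C_Kk).$$

Let $a_j$ be the conditional mean of $|U_r|$ on cell $j$. Replacing $c_j$ by the two centers $c_j\pm a_je_r$ lowers the distortion by at least $p_ja_j^2$. Since $\sum_jp_ja_j^2\ge(\mathbb E|U_r|)^2$, one of these gains is at least $1/(C_Kk^3)$. □

PROOF OF (2.6). Let $m=2(d+k)$, and let $\phi_i$ be the tent function with slopes $\pm1$ on $I_i$, so that $\|\phi_i\|^2=1/(12m^3)$. Draw independent uniform signs $\omega_i$ once, and put $f=\sum_i\omega_i\phi_i$. For each value of the signs, the law $\mu$ of $X=f+B$ belongs to $\mathcal D(K)$.

Translating all centers by $\mathbb E[X-q_{\mathbf c}(X)]$ shows that

$$\mathcal E(\mathbf c,\mu)\ge\|f-\mathbb Eq_{\mathbf c}(X)\|^2\ge\|f-\Pi_{\mathbf c}f\|^2,$$

where $\Pi_{\mathbf c}$ is the orthogonal projection on the span of the centers. Condition on the grid, the output $\hat{\mathbf c}$, and the signs of the intervals that meet the grid. At least $m-d$ signs remain independent and uniform. The $\phi_i$ are orthogonal and $\Pi_{\hat{\mathbf c}}$ has rank at most $k$. The conditional mean of $\|f-\Pi_{\hat{\mathbf c}}f\|^2$ is therefore at least

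$$\frac{m-d-k}{12m^3}=\frac1{96(d+k)^2}.\qquad\square$$
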